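# A SHORT PROOF OF THE SUBPROBLEM FORMULA FOR THE LIPSCHITZ MODULUS IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cánovas, Hantoute, López and Parra studied canonically perturbed convex programs in $\mathbb{R}^n$ with finitely many constraints. They proved that, under the extended Nürnberger condition, the Lipschitz modulus of the optimal set mapping is the largest of the moduli of certain subproblems with $n$ constraints. We give a short proof of this theorem from the Karush-Kuhn-Tucker conditions and Carathéodory's theorem. The argument also applies when the optimal set mapping is only assumed to be single-valued near the nominal parameter, provided that subproblems with at most $n$ constraints and infinite moduli are allowed.

**Key words:** *Lipschitz modulus, convex programming, argmin mapping, continuous selection*

**Mathematics Subject Classification:** *90C31, 90C25, 49J53*

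---

## 1 Introduction

The aim of this note is to give an elementary proof of the main result of Cánovas, Hantoute, López and Parra [4, Thm. 3.6], which computes the *Lipschitz modulus* of the *optimal set mapping* of a convex program from subproblems with $n$ constraints. The linear case is due to Cánovas, Gómez-Senent and Parra [3]. More recently, Cánovas, Fukushima and Parra [2] obtained a point-based formula for convex quadratic programs with linear constraints, using the matrix form of the optimality conditions. For general convex data we know of no proof other than the one in [4].

Given convex functions $f,g_1,\dots,g_m:\mathbb{R}^n\to\mathbb{R}$, not necessarily differentiable, consider

$$P(p):\quad \operatorname{Inf}\ f_c(x):=f(x)+\langle c,x\rangle\quad\text{s.t. } g_i(x)\le b_i,\quad i=1,\dots,m,$$

with parameter $p=(c,b)\in\mathbb{R}^n\times\mathbb{R}^m$. We fix any norm on $\mathbb{R}^n$ and put $\|p\|:=\max\{\|c\|,\|b\|_\infty\}$. For $D\subset\{1,\dots,m\}$, the subproblem $P_D(p)$ keeps only the constraints indexed by $D$. The optimal sets of $P(p)$ and $P_D(p)$ are written $\mathcal F^*(p)$ and $\mathcal F_D^*(p)$, and singletons are identified with their elements.

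For a mapping $\Phi$ which is single-valued near $\bar p=(\bar c,\bar b)$, let

$$\operatorname{lip}\Phi(\bar p):=\limsup_{p,q\to\bar p,\ p\ne q}\frac{\|\Phi(p)-\Phi(q)\|}{\|p-q\|}\in[0,+\infty].$$

This is the infimum of the Lipschitz constants of $\Phi$ on neighborhoods of $\bar p$. In [4], $\mathcal F_D^*$ is a function of $(c,b_D)$, where $b_D=(b_i)_{i\in D}$. Viewing it as a function of $p$ does not change its modulus, because $p\mapsto(c,b_D)$ is nonexpansive, and is an isometry once the other coordinates are frozen.

The theorem of [4] states that, under the *extended Nürnberger condition* (ENC) at $(\bar p,\bar x)$,

$$\operatorname{lip}\mathcal F^*(\bar p)=\max_{D\in\mathcal T}\operatorname{lip}\mathcal F_D^*(\bar p),\tag{1.1}$$

where $\mathcal T$ consists of the sets of $n$ active indices that support the Karush-Kuhn-Tucker (KKT) conditions at the optimal point $\bar x$. The original proof passes to the metric regularity of the inverse mapping. It relies on the Lipschitz stability and the persistence of ENC proved in [7], on the stability of KKT indices and the negligibility of perturbations of $c$ proved in [5], on a distance formula from [6], and on Li's passage from calmness to Lipschitz continuity [10].

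None of these results is assumed here. We obtain (1.1) from two local facts:

- each $\mathcal F_D^*$, $D\in\mathcal T$, is a translate of $\mathcal F^*$ by an arbitrarily small parameter vector;
- $\mathcal F^*$ is a continuous selection from these finitely many mappings.

The first gives $\ge$ and the second gives $\le$.

Relaxing the constraints outside $D$ is an idea of [4, (3.11)], used again in [2, Prop. 4]. There the relaxation is fitted to each pair of points being compared. Here it is constant, which produces an identity between mappings. The principle that a continuous selection inherits a common Lipschitz constant is classical; see Hager [8], Li [10] and Scholtes [12, Ch. 4]. We include its proof.

The definitions and two standard lemmas are in §2. Formula (1.1) is proved in §3 as Theorem 3.2, which is followed by two complements. In §4 we compare the argument with the original one.

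## 2 Preliminaries

Let $\mathcal F(b)$ be the feasible set of $P(c,b)$, and let $T_b(x):=\{i\mid g_i(x)=b_i\}$ for $x\in\mathcal F(b)$. The *Slater constraint qualification* (SCQ) holds at $b$ if there is a *Slater point*, that is, a point $z$ with $g_i(z)<b_i$ for all $i$. SCQ passes to nearby right-hand sides and to subproblems.

For $x\in\mathcal F(b)$, we call $D\subset T_b(x)$ a *KKT set* at $(p,x)$ if

$$c+u+\sum_{i\in D}\lambda_iu_i=0\quad\text{for some } u\in\partial f(x),\ u_i\in\partial g_i(x),\ \lambda_i\ge0,\tag{2.1}$$

where $\partial$ is the convex subdifferential and $D$ may be empty. Since subdifferentials are nonempty and convex, (2.1) is equivalent to the condition used in [4], namely that $c+\partial f(x)$ meets the convex cone generated by $\bigcup_{i\in D}(-\partial g_i(x))$. We say that relation (2.1) is *reduced* if all $\lambda_i$ are positive and the $u_i$ are linearly independent. In that case $|D|\le n$.

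The first lemma is the KKT theorem [9, Ch. VII], combined with Carathéodory's theorem for cones: a nonnegative combination of vectors is a positive combination of a linearly independent subfamily.

**Lemma 2.1.** *Let $x\in\mathcal F(b)$. If there is a KKT set at $(p,x)$, then $x\in\mathcal F^*(p)$. Conversely, if $x\in\mathcal F^*(p)$ and SCQ holds at $b$, then a reduced relation (2.1) holds for some $D\subset T_b(x)$.*

From now on we fix $\bar p$ and $\bar x\in\mathcal F^*(\bar p)$, and put

$$\mathcal T:=\{D\mid D\text{ is a KKT set at }(\bar p,\bar x)\text{ and }|D|\le n\}.\tag{2.2}$$

**Definition 2.2.** (see [4, 7]) ENC holds at $(\bar p,\bar x)$ if SCQ holds at $\bar b$ and every KKT set at $(\bar p,\bar x)$ has at least $n$ elements.

Under ENC, the family $\mathcal T$ is nonempty and its members have exactly $n$ elements. It is then the family denoted by $\mathcal T_{\bar b}(\bar x)$ in [4].

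The second lemma is a standard continuity property of convex programs (see, e.g., [1]).

**Lemma 2.3.** *Let $p^r=(c^r,b^r)\to p=(c,b)$, and let SCQ hold at $b$.*

(i) *If $x^r\in\mathcal F^*(p^r)$ and $x^r\to x$, then $x\in\mathcal F^*(p)$.*

(ii) *If $\mathcal F^*(p)=\{x\}$, then for large $r$ there are points $x^r\in\mathcal F^*(p^r)$ with $x^r\to x$.*

*Proof.* Let $B$ be a closed convex set containing a Slater point $z$ for $b$, and suppose that $x^r$ minimizes $f_{c^r}$ on $\mathcal F(b^r)\cap B$. For $y\in\mathcal F(b)\cap B$ and $0<t\le1$, the point $y_t:=(1-t)y+tz$ is a Slater point in $B$. Hence, for large $r$, we have $y_t\in\mathcal F(b^r)$ and $f_{c^r}(x^r)\le f_{c^r}(y_t)$. Letting $r\to\infty$ and then $t\to0$, we see that every cluster point of $(x^r)$ minimizes $f_c$ on $\mathcal F(b)\cap B$.

The choice $B=\mathbb{R}^n$ gives (i). For (ii), let $B$ be the closed unit ball centered at $x$, which contains Slater points by convexity. The minimizers $x^r$ exist for large $r$ by compactness, and their only cluster point is $x$. So $x^r\to x$. Eventually $x^r$ is interior to $B$, and is therefore a local, hence global, solution of $P(p^r)$. □

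Both lemmas hold for any finite number of constraints, so they apply to the subproblems too.

## 3 Lipschitz Modulus via Translation and Selection

The next lemma contains all that the proof of (1.1) needs from ENC. Its uniqueness argument is the usual one for conditions of Nürnberger type (cf. [7, 11]), and its last assertion corresponds to one of the inclusions in [5, Thm. 4].

**Lemma 3.1.** *Let ENC hold at $(\bar p,\bar x)$. Then $\mathcal F^*$ is single-valued and continuous on an open ball $V$ centered at $\bar p$, and for each $p\in V$ the point $\mathcal F^*(p)$ solves $P_D(p)$ for some $D\in\mathcal T$.*

*Proof.* If (2.1) is reduced and $|D|=n$, then

$$\langle c+u,w\rangle\le0\ \text{ and }\ \langle u_i,w\rangle\le0\ \ (i\in D)\quad\Longrightarrow\quad w=0.\tag{3.1}$$

Indeed, taking the inner product of (2.1) with $w$ shows that every $\langle u_i,w\rangle$ vanishes, and the $u_i$ form a basis. In this situation $\mathcal F^*(p)=\{x\}$, because any $y\in\mathcal F^*(p)$ satisfies

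$$\langle c+u,y-x\rangle\le f_c(y)-f_c(x)=0,\qquad \langle u_i,y-x\rangle\le g_i(y)-b_i\le0\quad(i\in D).$$

In particular, ENC and Lemma 2.1 give $\mathcal F^*(\bar p)=\{\bar x\}$.

Now let $p^r\to\bar p$. For large $r$, SCQ holds at $b^r$, and Lemma 2.3(ii) provides $x^r\in\mathcal F^*(p^r)$ with $x^r\to\bar x$. By Lemma 2.1 there is a reduced relation at $(p^r,x^r)$, with index set $D_r$, and $x^r$ solves $P_{D_r}(p^r)$.

Suppose that $D=D_r$ for infinitely many $r$. Then $|D|\le n$, and $D\subset T_{\bar b}(\bar x)$ by continuity. Moreover, $\bar x$ solves $P_D(\bar p)$ by Lemma 2.3(i). Applying Lemma 2.1 to this subproblem, and adding zero multipliers if necessary, we get $D\in\mathcal T$. There are finitely many index sets, so $D_r\in\mathcal T$ for all large $r$. By ENC we then have $|D_r|=n$, and the first paragraph gives $\mathcal F^*(p^r)=\{x^r\}$.

Since the sequence was arbitrary, SCQ, single-valuedness and the last assertion all hold on some open ball $V$ centered at $\bar p$. Continuity follows from Lemma 2.3(ii), applied at each point of $V$. □

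**Theorem 3.2.** ([4, Thm. 3.6]) *Let ENC hold at $(\bar p,\bar x)$. Then $\mathcal F^*$ and all $\mathcal F_D^*$, $D\in\mathcal T$, are single-valued near $\bar p$, and*

$$\operatorname{lip}\mathcal F^*(\bar p)=\max_{D\in\mathcal T}\operatorname{lip}\mathcal F_D^*(\bar p).$$

*Proof.* Let $V$ be as in Lemma 3.1.

*Step 1: the inequality $\ge$.* Fix $D\in\mathcal T$. Let $e$ be the parameter vector whose $b$-coordinates outside $D$ equal $\varepsilon$ and whose other coordinates vanish, where $\varepsilon>0$ is small enough that $\bar p+e\in V$. The set $D$ is still a KKT set at $(\bar p+e,\bar x)$, so $\mathcal F^*(\bar p+e)=\bar x$. The constraints of $P(\bar p+e)$ outside $D$ are inactive at $\bar x$.

By continuity, for $p$ near $\bar p$ the constraints of $P(p+e)$ outside $D$ are inactive at $x:=\mathcal F^*(p+e)$. Thus $P(p+e)$ and $P_D(p)$ have the same objective and, near $x$, the same feasible points. It follows that $x$ is a strict local minimizer of the convex problem $P_D(p)$, hence its only solution. We have shown that

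$$\mathcal F_D^*(p)=\mathcal F^*(p+e)\tag{3.2}$$

on a neighborhood of $\bar p$, which may depend on $\varepsilon$. In particular, $\mathcal F_D^*$ is single-valued near $\bar p$.

If $\mathcal F^*$ is $\mu$-Lipschitz on an open neighborhood of $\bar p$, choose $\varepsilon$ so that $\bar p+e$ also lies in that neighborhood. Then (3.2) gives $\operatorname{lip}\mathcal F_D^*(\bar p)\le\mu$. This proves $\ge$.

*Step 2: the inequality $\le$.* Let $\mu$ be any real number greater than the maximum; if there is none, there is nothing to prove. Shrink the ball $V$ so that every $\mathcal F_D^*$, $D\in\mathcal T$, is single-valued and $\mu$-Lipschitz on it. For $p,q\in V$ and $t\in[0,1]$, put

$$\varphi(t):=\mathcal F^*(p+t(q-p)),\qquad\varphi_D(t):=\mathcal F_D^*(p+t(q-p)),\qquad L:=\mu\|q-p\|.$$

As $\varphi$ is continuous, there is a largest $s\in[0,1]$ with $\|\varphi(s)-\varphi(0)\|\le Ls$.

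Suppose that $s<1$. By Lemma 3.1 and the finiteness of $\mathcal T$, there are a single $D\in\mathcal T$ and points $t_r\in(s,1]$ with $t_r\to s$ and $\varphi(t_r)=\varphi_D(t_r)$. By continuity $\varphi(s)=\varphi_D(s)$, whence

$$\|\varphi(t_1)-\varphi(0)\|\le\|\varphi_D(t_1)-\varphi_D(s)\|+Ls\le Lt_1.$$

This contradicts the choice of $s$. So $s=1$, that is, $\|\mathcal F^*(q)-\mathcal F^*(p)\|\le\mu\|q-p\|$. Hence $\operatorname{lip}\mathcal F^*(\bar p)\le\mu$. □

This completes the proof of (1.1). The same argument works under a weaker hypothesis.

**Corollary 3.3.** *Assume, instead of ENC, that $\mathcal F^*(p)$ is a singleton for all $p$ near $\bar p$. Then the conclusions of Theorem 3.2 hold, with $\mathcal T$ given by (2.2) and with moduli in $[0,+\infty]$.*

*Proof.* The problem remains feasible when all $\bar b_i$ are slightly decreased, so SCQ holds at $\bar b$. Apart from SCQ, the proof of Lemma 3.1 used ENC only to obtain uniqueness of solutions, which is now assumed. The proof of Theorem 3.2 used ENC only through Lemma 3.1. □

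Here $\mathcal T$ may contain sets that are not minimal under inclusion. Already for quadratic programs, the minimal ones do not determine the modulus [2, Sect. 4].

Under ENC the moduli are known to be finite [7, Thm. 10], and to be unchanged when $c$ is frozen at $\bar c$ [5]. Neither fact was used above. Since both belong to the setting of [4] (see its formula (1.4)), we recover them by a standard compactness argument (cf. [7]).

**Proposition 3.4.** *Let ENC hold at $(\bar p,\bar x)$. Then there is $\kappa\ge0$ such that*

$$\|\mathcal F^*(c,b)-\mathcal F^*(\tilde c,\tilde b)\|\le\kappa\|b-\tilde b\|_\infty$$

*for all $(c,b)$ and $(\tilde c,\tilde b)$ near $\bar p$.*

*Proof.* Otherwise there are parameters $p^r,\tilde p^r\to\bar p$ whose solutions $x^r,\tilde x^r\to\bar x$ satisfy $\|\tilde x^r-x^r\|>r\|\tilde b^r-b^r\|_\infty$. By symmetry we may assume $f_{\bar c}(\tilde x^r)\le f_{\bar c}(x^r)$. Take a reduced relation (2.1) at $(p^r,x^r)$, with data $u^r,u_i^r,\lambda_i^r$. Along a subsequence its index set $D$ is constant. For $w^r:=(\tilde x^r-x^r)/\|\tilde x^r-x^r\|$, the subgradient inequalities give

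$$\langle\bar c+u^r,w^r\rangle\le0,\qquad\langle u_i^r,w^r\rangle\le1/r\quad(i\in D).$$

The subgradients are bounded, since finite convex functions are locally Lipschitz. So are the multipliers, because for a Slater point $z$ at $\bar b$ relation (2.1) gives

$$\sum_{i\in D}\lambda_i^r\,(b_i^r-g_i(z))\le\langle c^r+u^r,z-x^r\rangle.$$

Passing to the limit along a further subsequence, we obtain a relation (2.1) at $(\bar p,\bar x)$ with $|D|\le n$, and a unit vector $w$ satisfying the inequalities in (3.1). By ENC, $|D|=n$. The limit relation is reduced, since otherwise Carathéodory's theorem would give a smaller KKT set. This contradicts (3.1). □

Thus, near $\bar p$, the mapping $\mathcal F^*$ is Lipschitz and independent of $c$. The same is true of each $\mathcal F_D^*$, $D\in\mathcal T$, as these subproblems inherit ENC. Under ENC, (1.1) is therefore an equality of finite numbers, whether or not $c$ is perturbed.

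## 4 Conclusions

The proof of (1.1) consists of Lemmas 2.3 and 3.1 and the two steps of Theorem 3.2. The only result it quotes is the textbook Lemma 2.1. The main saving over [4] comes from identity (3.2). It replaces the inverse mappings, the metric regularity estimates and the distance formula of [6]. It also removes the need to show that every $D\in\mathcal T$ continues to support the stationarity condition at all points near $\bar x$, which [4] takes from [5]. A second saving is that Lipschitz stability and the negligibility of $c$ need not be known in advance: continuity suffices, and $c$ is treated like any other parameter.

The finiteness of the index set is used in both Lemma 3.1 and Theorem 3.2, and we make no claim about the semi-infinite question raised in [4].
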